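# Exact resonance width distribution for doorway states in an arbitrary background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decaying doorway states mixed with a background of bound levels pass their widths on to many compound resonances. We find the mean distribution of these widths, counting resonances of all energies together, for any background that is statistically invariant under energy shifts and has a convergent self-energy. Neither random matrix statistics nor weak coupling is assumed. For $M$ doorways the answer is given exactly by an $M\times M$ Hamiltonian with the self-energy taken at one complex energy. For one doorway with Gaussian couplings we obtain explicit formulas for equidistant and Poisson spectra. Among ergodic spectra, the equidistant one shares the width most evenly when the couplings and the decay amplitude of the doorway are all Gaussian. For independent couplings of finite variance, rigid and Poisson spectra obey the same critical law at the super-radiant transition. The single-doorway formula extends to fluctuating radiation widths.

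## I. Introduction

The widths of isolated resonances in a chaotic system follow the Porter-Thomas distribution (PTD) [1]. This is a first-order result. At finite coupling the resonances interact through the continuum, and eventually one super-radiant state collects almost all the width [2,3]. Reports of deviations from the PTD in neutron scattering [4] renewed the question of what should replace it.

Exact answers are available when the intrinsic Hamiltonian belongs to a Gaussian ensemble. The width distribution was found for the unitary ensemble (GUE) in [5] and for the orthogonal ensemble (GOE) in [6]. Its weak coupling form was obtained in [7]; see [8] for a review. The scale of the super-radiant transition was identified in [9], and the critical width density for the GUE was computed in [10]. Much less is known for other intrinsic dynamics. For Poisson spectra there are simulations and a two-level approximation [11]. For a closed system, the distribution of the doorway overlap was computed for regular and chaotic backgrounds in [12].

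Shchedrin and Zelevinsky [13] approached the problem through the doorway model [14]. They took equidistant levels with Gaussian couplings and applied steepest descent to the imaginary part of the secular equation. This gave a correction $(\sinh\kappa/\kappa)^{1/2}$ to the PTD, where $\kappa=\pi\Gamma/2D$ and $D$ is the mean level spacing. They conjectured the power $\beta/2$ for Dyson index $\beta$. They also left open how to include the fluctuations of the levels and of the radiation widths.

We solve this model exactly, with both kinds of fluctuation. For one doorway, the real part of the secular equation turns out to drop out of the mean width distribution altogether.

The starting tool is Jensen's formula. It underlies the Moldauer-Simonius relation [15], the inequalities of de Bruijn and Springer for zeros of polynomials [16], and the relation between resonance density and reflection with absorption [17]. Shift-invariant random self-energies were studied in [18]. The step taken here is to use shift invariance inside Jensen's integral, which can then be evaluated in closed form.

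## II. Resonance width distribution

Consider the effective Hamiltonian

$$
\mathcal H_L=\begin{pmatrix}H_0-\frac i2W&h\\ h^\dagger&\mathrm{diag}(\varepsilon_j)\end{pmatrix}. \tag{1}
$$

Here $H_0$ and $W\ge0$ are fixed Hermitian $M\times M$ matrices, and $\eta=\mathrm{Tr}\,W$. The background consists of the random levels with $|\varepsilon_j|\le L$. Level $j$ is coupled to the doorways by the column $h_j\in\mathbb C^M$ of $h$. We assume throughout:

**(a)** The law of the infinite collection $\{(\varepsilon_j,h_j)\}$ is invariant under a common shift of the $\varepsilon_j$. The mean level density $1/D$ and the mean of $\sum|h_j|^2$ per unit energy are finite.

**(b)** The self-energy

$$
R(z)=\lim_{L\to\infty}\sum_{|\varepsilon_j|\le L}\frac{h_jh_j^\dagger}{\varepsilon_j-z} \tag{2}
$$

exists as a limit in probability at $z=i$.

Levels and couplings may be correlated in any way. Summation by parts shows that (b) holds if $\sum_{0\le\varepsilon_j\le L}h_jh_j^\dagger$ has variance $O(L)$. This covers equidistant, Poisson, GOE and GUE level statistics with independent, identically distributed $h_j$ of finite fourth moment.

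Let $E_n-i\Gamma_n/2$ be the eigenvalues of $\mathcal H_L$. Brackets denote the ensemble mean, and $x_+=\max(x,0)$. For $\Gamma>0$ put

$$
F(\Gamma)=\lim_{L\to\infty}\Big\langle\sum_n(\Gamma_n-\Gamma)_+\Big\rangle. \tag{3}
$$

The mean number of resonances wider than $\Gamma$ is $\mathcal N(\Gamma)=-F'(\Gamma+0)$. The width distribution is the measure $P=F''$, normalized by $\int\Gamma P\,d\Gamma=\eta$.

**Theorem 1.** *The limit (3) exists. Let $\widetilde\Gamma_1,\dots,\widetilde\Gamma_M$ be $-2$ times the imaginary parts of the eigenvalues of $H_0-\frac i2W-R(-i\Gamma/2)$. Then*

$$
F(\Gamma)=\Big\langle\sum_{c=1}^M(\widetilde\Gamma_c-\Gamma)_+\Big\rangle. \tag{4}
$$

*In particular, for one doorway,*

$$
P(\Gamma)=\frac{d^2}{d\Gamma^2}\big\langle(\eta-\Gamma-\Sigma)_+\big\rangle,\qquad
\Sigma=\sum_j\frac{|h_j|^2\,\Gamma}{\varepsilon_j^2+\Gamma^2/4}. \tag{5}
$$

The equation $\eta-\Gamma-\Sigma=0$ is the imaginary part of the secular equation used in [13]. Formula (5) says exactly how it must be averaged. At most one resonance is wider than $\eta/2$, so on $\Gamma\ge\eta/2$ it also gives the law of the largest width.

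For the rest of this section $M=1$. The mean $\Gamma^\downarrow=\langle\Sigma\rangle$ does not depend on $\Gamma$ and is the spreading width. We call the couplings *Gaussian* if the $|h_j|^2$ are independent of each other and of the levels, and have a $\chi^2_\beta$ law with mean $v^2$. Real amplitudes give $\beta=1$ and complex ones $\beta=2$, but any $\beta>0$ is allowed. We write

$$
\Gamma^\downarrow=\frac{2\pi v^2}{D},\quad \sigma=\frac{2v^2}\beta,\quad y=\frac\Gamma2,\quad t=\eta-\Gamma,\quad a=\frac{\Gamma}{4\sigma},\quad \kappa=\frac{\pi\Gamma}{2D}.
$$

The *picket fence* is the spectrum $\varepsilon_j=(j+u)D$ with $u$ uniform on $[0,1]$.

**Theorem 2.** *Let the couplings be Gaussian. For $s>0$ put $Y=(y^2+\sigma\Gamma s)^{1/2}$. Then*

$$
\int_0^\infty e^{-s\eta}F\,d\eta=\frac{e^{-s\Gamma}}{s^2}Z(s),\qquad
Z(s)=\Big\langle\prod_j\Big(\frac{\varepsilon_j^2+y^2}{\varepsilon_j^2+Y^2}\Big)^{\beta/2}\Big\rangle. \tag{6}
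$$

*(i) For the picket fence and $0<\Gamma<\eta$,*

$$
F=\sum_{n\ge0}q_n\,U\big((1+2n/\beta)\Gamma^\downarrow\big), \tag{7}
$$

*where, with $r=e^{-2\kappa}$ and the Gegenbauer polynomials $C_n^{(\beta/2)}$,*

$$
q_n=\frac{r^n}\pi\int_0^\pi(1-2r\cos\phi+r^2)^{\beta/2}\,C_n^{(\beta/2)}(\cos\phi)\,d\phi,
$$

$$
U(b)=\frac{t-b}2\,\mathrm{erfc}\Big[(b-t)\sqrt{a/t}\Big]+\frac{t+b}2\,e^{4ab}\,\mathrm{erfc}\Big[(b+t)\sqrt{a/t}\Big].
$$

*(ii) For Poisson levels, with complete elliptic integrals of modulus $k=(1-y^2/Y^2)^{1/2}$,*

$$
-D\ln Z=\begin{cases}2Y\,[\mathsf E(k)-(1-k^2)\mathsf K(k)],&\beta=1,\\ \pi Yk^2,&\beta=2.\end{cases}
$$

*(iii) Suppose the spectrum has finite number variance. Define its form factor $K$ by $\mathrm{Var}\sum f(\varepsilon_j)=(2\pi D)^{-1}\int|\hat f(k)|^2K(dk)$. Then*

$$
\int_0^\infty\big[F-(\eta-\Gamma-\Gamma^\downarrow)_+\big]d\eta=\frac{D(\Gamma^\downarrow)^2}{4\pi}\int_{\mathbb R}e^{-\Gamma|k|}\Big[\frac2\beta\,dk+K(dk)\Big]. \tag{8}
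$$

Equation (7) is the exact solution of the model treated in [13]. By (8), the width distributions for all $\eta$ determine the form factor of the background. Hence no single width distribution can serve for all intrinsic dynamics. There is, however, an extremal one.

**Theorem 3.** *Let the background be ergodic under shifts, with $\Gamma^\downarrow>0$.*

*(i) For arbitrary couplings and all $\eta,\Gamma>0$,*

$$
F\ge\frac1\pi\int_0^\pi\Big(\eta-\Gamma-\frac{\Gamma^\downarrow\sinh2\kappa}{\cosh2\kappa-\cos\phi}\Big)_+d\phi. \tag{9}
$$

*For a given $\Gamma$, equality holds for all $\eta$ if and only if the levels form a picket fence and all $|h_j|$ are equal.*

*(ii) Let the couplings be Gaussian. Let $\eta$ be random and independent of the background, with finite mean and a completely monotone density, such as the PTD or an exponential. At fixed $D$, $v$ and $\beta$, and for every $\Gamma>0$, the picket fence is the unique spectrum minimizing the $\eta$-average of $F(\Gamma)$.*

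Since $\sum\Gamma_n=\eta$, minimizing $F$ at every $\Gamma$ minimizes $\langle\sum f(\Gamma_n)\rangle$ for every convex $f\ge0$ with $f(0)=0$. This includes all moments of order above one. Equidistant points are known to minimize a large class of pair energies [19], whereas $F$ involves all levels at once.

The last statement of this section concerns the trapped resonances at large $\eta$ and the super-radiant transition at $\eta\approx\Gamma^\downarrow$.

**Theorem 4.** *(i) Let the couplings be Gaussian and the spectrum ergodic, without degenerate levels. Put $T=F-(\eta-\Gamma-\Gamma^\downarrow)$ and $\tau=\beta\Gamma(\eta-\Gamma)/8v^2$. As $\eta\to\infty$ at fixed $\Gamma$,*

$$
\liminf\frac T{T_0}\ge\Big(\frac{\sinh\kappa}\kappa\Big)^\beta,\qquad
T_0=\frac{2\sqrt\pi\,\sigma}{D\,(\beta/2-1)!}\,\tau^{(\beta-3)/2}e^{-\tau}. \tag{10}
$$

*For the picket fence $T/T_0$ converges to this bound, and*

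$$
\mathcal N(\Gamma)-1\sim\frac{\sqrt\pi\,\eta}{2D\,(\beta/2-1)!}\,\tau^{(\beta-3)/2}e^{-\tau}\Big(\frac{\sinh\kappa}\kappa\Big)^\beta. \tag{11}
$$

*(ii) Let the $|h_j|^2$ be identically distributed, independent of each other and of the levels, with finite relative variance $\omega$. Let the spectrum be Poisson ($\chi=1$) or have number variance $o(L)$ on intervals of length $L$ ($\chi=0$). Assume $\omega+\chi>0$. Multiply the couplings by a common factor so that $\Gamma^\downarrow/D\to\infty$, and put*

$$
\Gamma_*=\big[(\omega+\chi)D(\Gamma^\downarrow)^2/\pi\big]^{1/3},\qquad\eta=\Gamma^\downarrow+\alpha\Gamma_*.
$$

*For fixed real $\alpha$ and $m>0$, $\mathcal N(m\Gamma_*)$ tends to $\int_m^\infty p_\alpha$, where*

$$
p_\alpha(m)=\frac{3+m(3m-\alpha)^2}{4\sqrt{2\pi}\,m^{5/2}}\,e^{-m(m-\alpha)^2/2}. \tag{12}
$$

In (11) the subtracted unit is the super-radiant state. Without the last factor, and with $\eta$ in place of $\eta-\Gamma$, the right side is the Porter-Thomas tail for the perturbative widths $|h_j|^2\eta/(\varepsilon_j^2+\eta^2/4)$. The correction proposed in [13] therefore has the right form in this limit, but its power is $\beta$ rather than $\beta/2$. The corresponding factor for the GOE was studied in [7].

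After rescaling $m$ and $\alpha$, (12) is the density found in [10] for the rank-one deformation of the GUE. In the doorway model it thus requires neither chaos nor broken time reversal.

## III. Effective non-Hermitian Hamiltonian and scattering matrix

We now prove Theorem 1. It is convenient to use the conjugate energies $z_n=E_n+i\Gamma_n/2$.

By (a), $\sum|h_j|^2/(1+\varepsilon_j^2)$ is finite almost surely. The series for $R(z)-R(i)$ therefore converges absolutely. The function $R$ is meromorphic in $\mathbb C$, Hermitian on the real axis, and has $\mathrm{Im}\,R\ge0$ above it. Dominated convergence gives $R(iY)=o(Y)$ as $Y\to\infty$. Moving the cutoff in (2) by a fixed distance changes the sum by a term of mean size $O(1/L)$. Hence $R(\cdot+x)$ has the same law as $R$ for real $x$.

We call a function *inner* if it is meromorphic in $\mathbb C$, bounded by one in the upper half-plane, and of modulus one on the real axis. Let $B$ be inner, with zeros $z_n=x_n+iy_n$ and boundary phase $\varphi$. The standard factorization [20] gives a constant $k_0\ge0$ such that, for $\mathrm{Im}\,z>0$,

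$$
-\ln|B(z)|=k_0\,\mathrm{Im}\,z+\sum_ng(z,z_n),\qquad
\varphi'(x)=k_0+\sum_n\frac{2y_n}{|x-z_n|^2}. \tag{13}
$$

Here $g(z,z')=\ln|(z-\bar z')/(z-z')|$ is the Green function of the half-plane. We also need the elementary integral

$$
\lim_{X\to\infty}\int_{-X}^X\ln\Big|\frac{x-\mu}{x-\mu'}\Big|\,dx=\pi\big(|\mathrm{Im}\,\mu|-|\mathrm{Im}\,\mu'|\big). \tag{14}
$$

It implies $\int g(x+iy,z_n)\,dx=2\pi\min(y,y_n)$.

Write $W=AA^\dagger$, $J(z)=z-H_0+R(z)$ and $\mathcal G=(J+\frac i2W)^{-1}$. The scattering matrix is $S=1-iA^\dagger\mathcal GA$. It satisfies

$$
1-S^\dagger S=2A^\dagger\mathcal G^\dagger(\mathrm{Im}\,J)\,\mathcal GA,\qquad
\det S=\frac{\det(J-\frac i2W)}{\det(J+\frac i2W)}. \tag{15}
$$

Thus $\det S$ is inner. We define the resonances of the infinite system by its zeros $z_n$.

**The sum of the widths.** Since $\mathcal G(iY)=(1+o(1))/iY$, we have $-Y\ln|\det S(iY)|\to\eta$. Hence $k_0=0$ in (13). Also $Yg(iY,z_n)\to\Gamma_n$, so Fatou's lemma gives $\sum\Gamma_n\le\eta$. For $Y\ge\eta$ we then have $Yg(iY,z_n)\le2\Gamma_n$. Dominated convergence gives

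$$
\sum_n\Gamma_n=\eta. \tag{16}
$$

**The limit $L\to\infty$.** The conjugates of the nonreal eigenvalues of $\mathcal H_L$ are the zeros of $\det(J-\frac i2W)$ in the upper half-plane, with $R$ replaced by the truncated sum. Take any subsequence along which (2) converges almost surely. By Hurwitz's theorem these zeros converge locally to the $z_n$.

The widths add up to $\eta$ at finite $L$, by the trace, and also in the limit, by (16). Therefore no width escapes, and $\sum(\Gamma_n-\Gamma)_+$ converges. It is bounded by $\eta$. So the limit (3) exists and may be computed in the infinite system.

**The average.** By (13), (14) and (16), with $y=\Gamma/2$,

$$
\eta-\sum_n(\Gamma_n-\Gamma)_+=\sum_n\min(\Gamma,\Gamma_n)=-\frac1\pi\int\ln|\det S(x+iy)|\,dx. \tag{17}
$$

The integrand has a fixed sign, so we may average under the integral. At each $x$, shift invariance lets us replace $R(x+iy)$ by $R(iy)$. By (15) the new integrand has the same sign, so we may exchange the mean and the integral again.

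After the replacement, $\det S$ has become the rational function $\prod_c(x-\mu_c)/(x-\mu_c')$. Here $\mu_c$ and $\mu'_c$ are the eigenvalues of

$$
H_0+\tfrac i2W-R(iy)-iy\qquad\text{and}\qquad H_0-\tfrac i2W-R(iy)-iy.
$$

Since $R(-iy)=R(iy)^\dagger$, we have $\mathrm{Im}\,\mu_c=(\widetilde\Gamma_c-\Gamma)/2$. All $\mu'_c$ lie in the lower half-plane, and $\sum\mu_c-\sum\mu_c'=i\eta$. By (14), the right side of (17) is replaced by

$$
\sum_c|\mathrm{Im}\,\mu'_c|-\sum_c|\mathrm{Im}\,\mu_c|=\eta-2\sum_c(\mathrm{Im}\,\mu_c)_+.
$$

This proves (4). For $M=1$ we have $\widetilde\Gamma_1=\eta-2\,\mathrm{Im}\,R(iy)=\eta-\Sigma$, which gives (5). ∎

## IV. From the self-energy to explicit distributions

Put $\theta=\beta/2$ and $c(x)=\Gamma/(x^2+y^2)$, so that $\Sigma=\sum|h_j|^2c(\varepsilon_j)$. Gaussian couplings have the form $|h_j|^2=\sigma\xi_j$, where the $\xi_j$ are independent gamma variables of shape $\theta$ and unit scale.

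**Proof of Theorem 2.** Averaging over the couplings gives

$$
\langle e^{-s\Sigma}\rangle=\Big\langle\prod_j\big(1+s\sigma c(\varepsilon_j)\big)^{-\theta}\Big\rangle=Z(s).
$$

Integrating $F=\langle(\eta-\Gamma-\Sigma)_+\rangle$ against $e^{-s\eta}$ gives (6).

(i) Put $\phi=2\pi u$ and $r'=e^{-2\pi Y/D}$. Euler's product for the sine yields

$$
\prod_j\frac{\varepsilon_j^2+y^2}{\varepsilon_j^2+Y^2}=\frac{r'}r\,\frac{1-2r\cos\phi+r^2}{1-2r'\cos\phi+r'^2}.
$$

Use the generating function $(1-2r'\cos\phi+r'^2)^{-\theta}=\sum_nC_n^{(\theta)}(\cos\phi)\,r'^n$ and average over $\phi$. Since $Y=2\sigma\sqrt{a^2+as}$, the result is

$$
Z(s)=\sum_nq_n\exp\big[-2b_n(\sqrt{a^2+as}-a)\big],\qquad b_n=(1+n/\theta)\Gamma^\downarrow.
$$

The Gegenbauer polynomials grow at most polynomially in $n$, so $\sum|q_n|<\infty$. The exponential with $b_n=b$ is the Laplace transform of the inverse Gaussian density

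$$
b\sqrt{\frac a{\pi x^3}}\;e^{-a(x-b)^2/x},\qquad x>0.
$$

By uniqueness of Laplace transforms, the law of $\Sigma$ is the corresponding signed mixture. Differentiation shows that $\partial_t^2U(b)$ is this density at $x=t$, and that $U$ and $\partial_tU$ vanish as $t\to0$. Thus $U(b)$ is the mean of $(t-x)_+$ under that density, and (7) follows.

(ii) The Poisson average gives

$$
-D\ln Z=\int\Big[1-\Big(\frac{x^2+y^2}{x^2+Y^2}\Big)^\theta\Big]dx.
$$

For $\theta=1$ the integral is elementary. For $\theta=1/2$, both the integral and the stated expression vanish at $y=Y$, and both have $y$-derivative $-2y\mathsf K(k)/Y$ at fixed $Y$.

(iii) By (5), the left side of (8) equals $\frac12\mathrm{Var}\,\Sigma$. Conditioning on the levels gives

$$
\mathrm{Var}\,\Sigma=\frac{2v^4}{\beta D}\int c^2\,dx+v^4\,\mathrm{Var}\sum_jc(\varepsilon_j).
$$

Now insert $\hat c(k)=2\pi e^{-\Gamma|k|/2}$. ∎

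**Proof of Theorem 4(i).** By (5), $T=\langle(\Sigma-t)_+\rangle$. Let $\langle\cdot\rangle_0$ denote the Palm mean, in which a level $\varepsilon_0$ sits at the origin. Let $V$ be the set of points closer to this level than to any other. We use two standard facts [21]. A stationary mean equals $D^{-1}$ times the Palm mean of the integral over $V$. Also, for levels labelled in order, $\langle|\varepsilon_j|\rangle_0=|j|D$.

Put $p(w)=\langle(\xi_0-w)_+\rangle$. As $w\to\infty$,

$$
p(w)\sim\frac{w^{\theta-1}e^{-w}}{(\theta-1)!},\qquad -\frac{p'(w)}{p(w)}\to1.
$$

Averaging over $\xi_0$ gives

$$
T=\frac\sigma D\Big\langle\int_Vc(x)\,p\big(\tau+\tau x^2/y^2-X(x)\big)\,dx\Big\rangle_0,\qquad
X(x)=\sum_{j\ne0}\xi_j\frac{c(\varepsilon_j-x)}{c(x)}. \tag{18}
$$

Substitute $x=yw/\sqrt\tau$. The value of $p$ in (18), divided by $p(\tau)$, tends to $e^{-w^2+X(0)}$. Fatou's lemma gives

$$
\liminf\frac T{T_0}\ge\langle e^{X(0)}\rangle_0=\Big\langle\prod_{j\ne0}\Big(1+\frac{y^2}{\varepsilon_j^2}\Big)^\theta\Big\rangle_0.
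$$

The function $\ln(1+y^2/x^2)$ is convex for $x>0$. Apply Jensen's inequality first to the exponential and then to each term. The right side is at least

$$
\prod_{j\ne0}\Big(1+\frac{y^2}{j^2D^2}\Big)^\theta=\Big(\frac{\sinh\kappa}{\kappa}\Big)^{\beta}.
$$

This proves (10).

For the picket fence it remains to justify dominated convergence. When $|x|\le D/4$, we have $X(x)\le\bar X$, where

$$
\bar X=\sum_{j\ne0}\xi_j\,\frac{D^2/16+y^2}{(|j|-1/4)^2D^2+y^2}.
$$

The coefficients are summable and their maximum is below one. So $\langle e^{(1+\delta)\bar X}\rangle<\infty$ for some $\delta>0$. The continuous function $-p'/p$ exceeds $1+\delta$ only on a bounded set. Hence, for large $\tau$,

$$
p(\tau+w^2-\bar X)\le C\,p(\tau)\,e^{(1+\delta)\bar X-w^2/2},
$$

which is the required domination.

When $D/4<|x|\le D/2$, the coefficients $c(\varepsilon_j-x)$ have a bounded sum and are all at most $c(D/4)<c(0)$. The exponential Chebyshev inequality bounds this part of (18) by $O(e^{-(1+\delta')\tau})$ for some $\delta'>0$. It is negligible, so $T/T_0\to(\sinh\kappa/\kappa)^\beta$.

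These estimates are locally uniform in $\Gamma$. Therefore $T(\Gamma+w/\eta)/T(\Gamma)\to e^{-w/4\sigma}$ for each real $w$. The function $T$ is convex in $\Gamma$, and derivatives of convex functions converge to the derivative of a smooth limit. Thus $\mathcal N-1=-T'\sim\eta T/4\sigma$, which is (11). ∎

**Proof of Theorem 4(ii).** The law of $\Sigma/\Gamma^\downarrow$ does not depend on the common factor in the couplings. We claim that, as $\Gamma\to\infty$,

$$
\sqrt{\frac{\pi\Gamma}{(\omega+\chi)D}}\,\Big(\frac\Sigma{\Gamma^\downarrow}-1\Big) \tag{19}
$$

has bounded second moment and converges in law to a standard normal variable $\zeta$. Note that $\int c=2\pi$, $\int c^2=4\pi/\Gamma$ and $\max c=4/\Gamma$. For Poisson levels the claim is the central limit theorem for compound Poisson sums.

Suppose instead that the number variance is $o(L)$, and put $v^2=\langle|h_j|^2\rangle$. Write $c$ and $c^2$ as superpositions of indicators of intervals $[-x,x]$. Minkowski's inequality gives, in mean square,

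$$
\sum_jc(\varepsilon_j)=\frac{2\pi}D+o(\Gamma^{-1/2}),\qquad
\sum_jc(\varepsilon_j)^2=\frac{4\pi}{D\Gamma}+o(\Gamma^{-1}).
$$

Lindeberg's theorem, applied to $\sum(|h_j|^2-v^2)c(\varepsilon_j)$ conditionally on the levels, proves the claim.

Since $\Gamma_*/D\to\infty$, equations (5) and (19) give

$$
F(m\Gamma_*)/\Gamma_*\to f(m)=\big\langle(\alpha-m-\zeta/\sqrt m)_+\big\rangle.
$$

By convexity, $\mathcal N(m\Gamma_*)\to-f'(m)$. Put $w=(\alpha-m)\sqrt m$. Differentiating twice gives

$$
f''=\frac{e^{-w^2/2}}{\sqrt{2\pi}}\Big[\frac3{4m^{5/2}}+\frac{(w')^2}{\sqrt m}\Big]=p_\alpha.
$$

Finally $f'(\infty)=0$. ∎

## V. Extremal role of the equidistant spectrum

Both parts of Theorem 3 follow from one inequality. Let

$$
G(w,\zeta)=-\ln\Big|\frac{w-\zeta}{1-\bar\zeta w}\Big|
$$

be the Green function of the unit disc.

Let $B$ be a nonconstant random inner function whose law is shift-invariant and ergodic. For $Y>y$, the value $B(iY)$ is the Poisson average of $B(x+iy)$. By the mean ergodic theorem, $B(iY)$ converges in probability to the constant $B_\infty=\langle B(iy)\rangle$, and $|B_\infty|<1$.

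**Lemma.** *Suppose that the phase of $B$ has mean slope $\langle\varphi'\rangle\le2\pi/D$. With $u$ uniform on $[0,1]$, put*

$$
B_0(z)=\frac{B_\infty+q}{1+\overline{B_\infty}\,q},\qquad q=e^{2\pi i(z/D-u)}.
$$

*Then for all $y>0$ and $|\zeta|<1$,*

$$
\langle G(B(iy),\zeta)\rangle\le\langle G(B_0(iy),\zeta)\rangle. \tag{20}
$$

*If, for one $y$, equality holds for almost every $\zeta$, then $B$ has the law of $B_0$.*

*Proof.* An automorphism of the disc preserves $G$. It changes the phase by a bounded amount, and so preserves the mean slope. We may therefore assume $B_\infty=0$. The right side of (20) is then $\min(2\pi y/D,\,-\ln|\zeta|)$. The left side is $-\langle\ln|B_\zeta(iy)|\rangle$, where $B_\zeta=(B-\zeta)/(1-\bar\zeta B)$ is again inner.

Let $\nu(dy')$ be the mean number of zeros of $B_\zeta$ at height $y'$, per unit length. Averaging both formulas in (13) gives

$$
-\langle\ln|B_\zeta(iy)|\rangle=\langle k_0\rangle y+2\pi\int\min(y,y')\,\nu(dy')
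\le y\Big[\langle k_0\rangle+2\pi\int\nu(dy')\Big]=y\langle\varphi'\rangle\le\frac{2\pi y}D.
$$

On the other hand, $\ln|B_\zeta|$ is subharmonic and nonpositive. Its value at $iY$ is thus at most its Poisson average along the line at height $y$. Letting $Y\to\infty$ gives $\ln|\zeta|\le\langle\ln|B_\zeta(iy)|\rangle$. The two bounds prove (20).

Suppose equality holds for almost every $\zeta$. Taking the Laplacian in $\zeta$ shows that $B(iy)$ and $B_0(iy)$ have the same law. Hence, almost surely, $|B(x+iy)|=r=e^{-2\pi y/D}$ for all $x$. Reflection in this line and in the real axis gives $B(z+2iy)=r^2B(z)$.

A zero of $B$ would give a pole at the conjugate point. By the last identity, it would then give poles in the upper half-plane, which is impossible. So $B$ has no zeros. By (13) it is an exponential, with $k_0=2\pi/D$. Shift invariance makes its phase uniform. ∎

**Proof of Theorem 3(i).** Take $B=(R-i)/(R+i)$. It equals one exactly at the poles of $R$, so its mean phase slope is at most $2\pi/D$. The ergodic theorem gives $\mathrm{Im}\,R(iY)\to\Gamma^\downarrow/2$. Therefore $B_0$ corresponds, up to an additive real constant, to

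$$
R_0(z)=-\tfrac12\Gamma^\downarrow\cot\pi(z/D-u).
$$

This is the self-energy of the picket fence with equal couplings.

For $t\le0$ both sides of (9) vanish. For $t>0$, equation (14) gives

$$
(t-\Sigma)_+=t-\frac1\pi\int g\big(R(iy),\,x+it/2\big)\,dx.
$$

Green functions are conformally invariant. So (20) shows that the mean of this expression is at least its value for $R_0$, which is the right side of (9).

Equality for all $t>0$ forces equality in (20) almost everywhere. Then $R$ has the law of $R_0$ up to a real constant. Its poles already have density $1/D$, so there are no further levels. ∎

**Proof of Theorem 3(ii).** By Bernstein's theorem, the density of $\eta$ has the form $\int_{(0,\infty)}e^{-s\eta}\mu(ds)$ with $\mu\ge0$. By (6), the averaged $F$ equals

$$
\int s^{-2}e^{-s\Gamma}Z(s)\,\mu(ds).
$$

This is finite, being at most the mean of $\eta$. It suffices to show that, for each $s>0$, the picket fence is the unique minimizer of $Z(s)$.

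Put $\delta=(Y-y)/2$ and $y_0=(Y+y)/2$, and define

$$
B(z)=\lim_{L\to\infty}\prod_{|\varepsilon_j|\le L}\frac{\varepsilon_j+i\delta-z}{\varepsilon_j-i\delta-z}.
$$

The series $\sum(|h_j|^2-v^2)/(\varepsilon_j-i)$ converges in mean square conditionally on the levels. By (b), the principal value of $\sum1/(\varepsilon_j-i)$ therefore exists in probability, and so does the product.

The function $B$ is inner, shift-invariant in law and ergodic. It has $k_0=0$ and zeros $\varepsilon_j+i\delta$, so its mean phase slope is $2\pi/D$. For $Y'>\delta$,

$$
-\ln|B(iY')|=\int_{Y'-\delta}^{Y'+\delta}\sum_j\frac{x}{\varepsilon_j^2+x^2}\,dx.
$$

The ergodic theorem then gives $|B_\infty|=\rho:=e^{-2\pi\delta/D}$.

For the picket fence, Euler's product gives $B=(\rho-q)/(1-\rho q)$. Up to a constant phase, this has the law of $B_0$. Moreover

$$
Z(s)=\langle|B(iy_0)|^\beta\rangle,\qquad
|w|^\beta=1-\frac{\beta^2}{2\pi}\int_{|\zeta|<1}G(w,\zeta)\,|\zeta|^{\beta-2}\,d^2\zeta.
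$$

The weight in the last integral is positive. Hence (20) shows that $Z(s)$ is at least its picket fence value. In the case of equality $B$ has the law of $B_0$, whose zeros are simple and equidistant. ∎

## VI. Including radiation widths

Let $M=1$ and $H_0=E_0$. As in [13], replace each background energy $\varepsilon_j$ by $\varepsilon_j-i\gamma_j/2$, with $\gamma_j\ge0$. Assume (a) for the triples $(\varepsilon_j,h_j,\gamma_j)$, keep (b), and suppose that $\sum|h_j|^2\gamma_j$ has finite mean per unit energy. No independence is assumed.

The conjugate resonance energies of the infinite system are the zeros of

$$
Q_\eta(z)=z-E_0-\frac{i\eta}2+R_\gamma(z),\qquad
R_\gamma(z)=\lim_{L\to\infty}\sum_{|\varepsilon_j|\le L}\frac{|h_j|^2}{\varepsilon_j+i\gamma_j/2-z}.
$$

The series for $R_\gamma(z)-R(i)$ converges absolutely, so $R_\gamma$ is meromorphic and shift-invariant in law. Infinitely many resonances may now have widths of order one. We therefore compute the change of the distribution when the doorway channel is opened.

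**Theorem 5.** *Let $f,\psi\in C_c^2(\mathbb R)$ with $\psi(0)=1$, and put $I_\Lambda(\eta)=\sum_nf(\Gamma_n)\psi(E_n/\Lambda)$. Then*

$$
\lim_{\Lambda\to\infty}\langle I_\Lambda(\eta)-I_\Lambda(0)\rangle=\int f''(\Gamma)\,\big\langle(\eta-\Gamma-\Sigma_\gamma)_+-(-\Gamma-\Sigma_\gamma)_+\big\rangle\,d\Gamma, \tag{21}
$$

*where*

$$
\Sigma_\gamma=\sum_j\frac{|h_j|^2(\Gamma-\gamma_j)}{\varepsilon_j^2+(\Gamma-\gamma_j)^2/4}.
$$

*Proof.* Put $\ell=\ln|Q_\eta/Q_0|$. The two functions have the same poles. Thus $\Delta\ell/2\pi$ is the difference of the counting measures of their zeros, and

$$
I_\Lambda(\eta)-I_\Lambda(0)=\frac1{2\pi}\iint\ell(x+iy)\Big[4f''(2y)\psi\Big(\frac x\Lambda\Big)+\frac{f(2y)}{\Lambda^2}\psi''\Big(\frac x\Lambda\Big)\Big]dx\,dy.
$$

Fix $y=\Gamma/2$. As in Sec. III, replace $R_\gamma(x+iy)$ by $R_\gamma(iy)$ under the mean. After a real shift of $x$, the function $\ell$ becomes

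$$
\ln\Big|\frac{x+i(\Gamma+\Sigma_\gamma-\eta)/2}{x+i(\Gamma+\Sigma_\gamma)/2}\Big|.
$$

Its sign does not depend on $x$. By (14), therefore,

$$
\Big\langle\int|\ell|\,dx\Big\rangle\le\frac{\pi\eta}2,\qquad
\Big\langle\int\ell\,dx\Big\rangle=\frac\pi2\big\langle|\eta-\Gamma-\Sigma_\gamma|-|\Gamma+\Sigma_\gamma|\big\rangle.
$$

The first bound justifies both Fubini's theorem and the limit $\Lambda\to\infty$. Now use $|w|=2w_+-w$ and $\int f''=0$ to obtain (21). ∎

If all $\gamma_j$ equal $\gamma$, then for $\Gamma>\gamma$ the kernel in (21) reduces to that of (5) with $\Gamma\to\Gamma-\gamma$ and $\eta\to\eta-\gamma$. This is the shift found in [13]. When the $\gamma_j$ fluctuate, levels with $\gamma_j>\Gamma$ enter $\Sigma_\gamma$ with the opposite sign, and (21) takes the place of the shift.

## VII. Conclusion

The mean width distribution of the doorway model is fixed by the statistics of the self-energy at one complex energy for each value of the width. This holds for every background satisfying (a) and (b), at any coupling and for any finite number of doorways. For one doorway the result is Eq. (5). It leads to the exact solution of the model of [13], to the extremal role of equidistant levels, and to a critical law shared by rigid and Poisson spectra.

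Two limitations remain. The distribution counts resonances of all energies together, whereas those of [5–7] refer to a narrow energy window. Also, for Gaussian couplings we have proved extremality of the picket fence only for a fluctuating doorway width and, in the sense of (10), for $\eta\to\infty$. Whether it holds at each fixed finite $\eta$ is left open.
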